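# Sampling Lower Bounds Beyond the Birthday Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef, Kumar, and Sivakumar proved that approximating a symmetric function $f:A^n\to B$ with failure probability $\delta$ takes $\Omega(h^{-2}\ln\frac1\delta)$ queries, where $h$ is the minimum Hellinger distance of $f$. Their theorem assumes that the query complexity is at most $\sqrt{2\delta n}$. We remove this assumption for every alphabet and every $\delta$, and obtain the optimal leading constant. The main tool is an approximate product rule for the Hellinger affinity of samples drawn without replacement.

We also find the optimal dependence on $\delta$ in the corresponding bound for expected query complexity, which these authors left open. Finally, we determine how much Bar-Yossef's Jensen–Shannon bound loses as the number of queries approaches $n$. Each of the three bounds comes with matching algorithms. As an application, we close the gap between the sampling bounds for frequency moments.

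## 1 Introduction

An algorithm that samples a large input never needs to read the same entry twice. Its observations are therefore dependent, whereas most statistical lower bounds concern independent observations. The two kinds of sample look alike below about $\sqrt n$ queries. Over a large alphabet, they can be far apart beyond that point.

This birthday barrier limits the main theorem of Bar-Yossef, Kumar, and Sivakumar [BKS01, Theorem 4.4]. Let $h$ and $d$ be the least Hellinger and variational distances between the empirical distributions of two inputs that require different answers. Their theorem gives a lower bound of $\frac1{4h^2}\ln\frac1{8\delta}$ on the worst-case query complexity, provided that this complexity is at most $\sqrt{2\delta n}$. For larger complexities, up to about $n/2$, it gives only $\frac1{8d}\ln\frac1{8\delta}$, which can be quadratically smaller. Both parts require $\delta=\Omega(1/n)$.

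**Main contributions.**

We analyze the dependent sample directly. For every symmetric function with $h^2\le1/2$, over any alphabet, and for all $0\le\delta\le1/3$, we prove that the worst-case query complexity is
$$\Omega\Big(\min\Big\{n,\ \frac1{h^2}\ln\frac1\delta\Big\}\Big).$$
The precise statement (Theorem 3.1) has explicit constants. For small $h$ and sublinear complexity, its leading constant is twice that of [BKS01], and this is best possible. At $\delta=0$ it gives the exact deterministic cost of separating the two inputs.

**Further lower bounds.**

The bound of [BKS01] for *expected* query complexity lacks the factor $\ln\frac1\delta$, and the authors ask whether it can be restored. Theorem 3.2 gives
$$\Omega\Big(\min\Big\{n,\ \frac{\sqrt n}{h},\ \frac1{h^2}\ln\frac1\delta\Big\}\Big).$$
The middle term is necessary in general, and it can be dropped when $|A|\le n/\ln n$.

Bar-Yossef [Bar03] introduced lower bounds of the form $\Omega((\ln M)/J)$, for $M$ inputs that require different answers and have Jensen–Shannon divergence $J$. Theorem 3.3 proves this bound up to $n^{1-\gamma}$ queries, for every fixed $\gamma>0$. At $R$ queries it loses a factor of $\ln n/\ln(n/R)$, and this loss is unavoidable.

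Section 2 fixes notation and Section 3 proves the lower bounds. Applications appear in Section 4 and matching algorithms in Section 5. We review earlier work in Section 6 and list open problems in Section 7.

## 2 Preliminaries

### 2.1 Approximation and Decision Trees

We use the model of [BKS01], with $n\ge2$. Each input $x\in A^n$ has a nonempty set $C_{f,\epsilon}(x)\subseteq B$ of acceptable answers. Two inputs are *$\epsilon$-disjoint* if these sets do not meet. The function is *$\epsilon$-symmetric* if permuting an input leaves its set unchanged.

Consider the randomized decision trees that answer acceptably with probability at least $1-\delta$ on every input. We write $R^w_{\epsilon,\delta}(f)$ and $R^e_{\epsilon,\delta}(f)$ for their optimal worst-case and expected numbers of queries. Both costs are maximized over all of $A^n$. Cutting off a tree and applying Markov's inequality gives
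$$R^w_{\epsilon,5/12}(f)\le\lfloor12R^e_{\epsilon,\delta}(f)\rfloor\qquad(\delta\le1/3).\tag{1}$$

A *sampler* draws entries uniformly without replacement and sees only their values. It uses these values and private coins to decide when to stop and what to output. Running a tree on a randomly permuted input turns it into a sampler. For $\epsilon$-symmetric $f$, this increases neither the error nor either cost [BKS01, Lemma 4.8].

We therefore identify an input with its vector of multiplicities: $x_a$ is the number of occurrences of $a\in A$ in $x$. Our lower bounds involve finitely many symbols, so we take $A$ to be finite. Let $U_x(a)=x_a/n$, and let $W_{k,x}$ be the law of the first $k$ draws.

Suppose that a symbol has multiplicity $u$ and appears $N_j$ times in the first $j\le k$ draws. With $p=k/n$, we have the standard estimates
$$\mathrm{Var}\,N_j\le EN_j\le pu,\qquad E[N_j(N_j-1)]\le(pu)^2,\qquad \Pr(N_j\ge i)\le\binom ui p^i.\tag{2}$$

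### 2.2 Distance Measures

The *affinity* of two distributions is $\rho(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Their Hellinger distance is $h=\sqrt{1-\rho}$, and their variational distance is $d=\frac12\|P-Q\|_1$. By [BKS01, Proposition 4.13],
$$h^2\le d,\qquad d^2\le1-\rho^2\le2h^2.\tag{3}$$
The minimum of $h(U_x,U_y)$ over $\epsilon$-disjoint pairs is denoted $h_\epsilon(f)$.

When a pair $x,y$ is fixed, $\rho$, $h$, and $d$ refer to $U_x$ and $U_y$, and we put $b=\ln(1/\rho)\ge h^2$. The *common part* of the pair has multiplicities $m_a=\min\{x_a,y_a\}$ and size $m=\sum_am_a=n(1-d)$. By (3), $h^2\le1/2$ implies $m\ge n/8$. Since $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$,
$$2nh^2\le\Delta\le4nh^2,\qquad\text{where }\Delta=\sum_a\frac{(x_a-y_a)^2}{x_a+y_a}.\tag{4}$$
Here and below, terms $0/0$ are omitted.

We write KL for relative entropy. Let $\psi(u,v)=u\ln(u/v)-u+v$, with $\psi(0,v)=v$. This function is convex in $u$, and for $v>0$,
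$$\frac{(u-v)^2}{2\max\{u,v\}}\le\psi(u,v)\le\frac{(u-v)^2}{v}.\tag{5}$$
Implicit constants are absolute unless marked by a subscript, and $\ln(1/0)=\infty$.

## 3 Lower Bounds for Symmetric Functions

Throughout this section $f$ is $\epsilon$-symmetric. For a pair of $\epsilon$-disjoint inputs with $h<1$, define
$$S=\frac1{2\ln\frac1{1-h^2}}\,\ln\frac1{4\delta(1-\delta)},\qquad D=n(1-d)+1,\qquad\kappa=\frac8{1-d}.$$
The quantity $S$ is the classical Hellinger lower bound for independent samples. The quantity $D=m+1$ is the number of queries needed to tell the two multisets apart with certainty. Note that $\kappa\le64$ when $h^2\le1/2$.

**Theorem 3.1 (Main theorem)** *For all $\epsilon$-disjoint $x,y$ with $h<1$ and all $0\le\delta<1/2$,*
$$R^w_{\epsilon,\delta}(f)\ \ge\ \frac{\min\{S,D\}}{1+\kappa\min\{S/D,\,D/S\}}\qquad\text{and}\qquad R^w_{\epsilon,\delta}(f)\ \ge\ \frac{\min\{S,D\}}{65}.$$
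*In particular, if $h^2_\epsilon(f)\le1/2$ and $\delta\le5/12$, then*
$$R^w_{\epsilon,\delta}(f)=\Omega\Big(\min\Big\{n,\ \frac1{h_\epsilon^2(f)}\ln\frac1\delta\Big\}\Big).$$

The bound for expected complexity involves one more parameter. The *median multiplicity* of a pair is the largest integer $g$ such that $\sum_{a:\,m_a\ge g}m_a\ge m/2$. We always have $g\ge\max\{1,\,m/(2|A|)\}$.

**Theorem 3.2** *For all $\epsilon$-disjoint $x,y$ with $h^2\le1/2$ and all $0\le\delta\le1/3$,*
$$R^e_{\epsilon,\delta}(f)=\Omega\Big(\min\Big\{\frac1{h^2}\ln\frac1\delta,\ \frac n{(1+nh^2)^{1/(g+1)}}\Big\}\Big).$$

The second term is always $\Omega(\min\{n,\sqrt n/h\})$. Thus the factor $\ln\frac1\delta$ is present throughout the birthday range. If $|A|\le n/\ln n$, then $g\ge(\ln n)/16$ and the second term is $\Omega(n)$.

**Theorem 3.3** *Let $x^1,\dots,x^M$ be pairwise $\epsilon$-disjoint, with $M\ge2$. Let $\bar U$ be the average of the $U_{x^i}$, and let $J=\frac1M\sum_i\mathrm{KL}(U_{x^i}\|\bar U)$. If $\delta\le1/3$ and $R=R^e_{\epsilon,\delta}(f)\le n/100$, then*
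$$R=\Omega\Big(\frac{\ln M}{J}\cdot\frac{\ln(n/R)}{\ln n}\Big).$$

The plan is as follows. In Section 3.1 we derive a three-term recursive inequality for the affinities of successive samples, which replaces the product rule for independent samples. Theorem 3.1 follows in Section 3.2.

The other two theorems use relative entropy. Between two urns this is often infinite, because one urn runs out of a symbol before the other does. Section 3.3 introduces reference urns that do not run out, and Sections 3.4 and 3.5 apply them.

### 3.1 Affinity of Samples Without Replacement

Fix $x,y$, and let $\rho_k=\rho(W_{k,x},W_{k,y})$. Independent samples would have affinity $\rho^k$. The correction below does not depend on the alphabet.

**Lemma 3.4** *For $0\le k<D$,*
$$\rho_k\ \ge\ \rho^k\exp\Big(-\frac{\kappa h^2k^2}{D-k}\Big).$$

The lemma covers every $k$ for which $\rho_k>0$. To prove it, we first measure how the contribution of one symbol grows as copies of it are removed from both inputs. For $0\le i\le m_a$, let
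$$r_a(i)=\sqrt{(x_a-i)(y_a-i)},\qquad\phi_a(i)=\tfrac12\big(\sqrt{x_a-i}-\sqrt{y_a-i}\big)^2.$$
Then $r_a(i)+\phi_a(i)=\frac{x_a+y_a}2-i$ and $\sum_a\phi_a(0)=nh^2$.

**Claim 3.5** *For $1\le i\le m_a$, we have $\phi_a(i)\le\phi_a(0)\big(1+7i/r_a(i-1)\big)$.*

**Proof.** Both sides vanish if $x_a=y_a$. Otherwise put $u=x_a-i$ and $v=y_a-i$, so that $u+v\ge1$. The function
$$\Phi(t)=(\sqrt{u+t}+\sqrt{v+t})^2=u+v+2t+2\sqrt{(u+t)(v+t)}$$
is concave on $t\ge0$. Hence
$$\frac{\phi_a(i)}{\phi_a(0)}=\frac{\Phi(i)}{\Phi(0)}\le1+i\,\frac{\Phi(1)-\Phi(0)}{\Phi(0)}.$$
Let $r=r_a(i-1)=\sqrt{(u+1)(v+1)}$. Since $\sqrt{uv}\le r\le(u+v+2)/2$,
$$r\big(\Phi(1)-\Phi(0)\big)=2r+2r(r-\sqrt{uv})\le2r+2(r^2-uv)\le3(u+v)+4\le7\Phi(0).\qquad\square$$

**Proof of Lemma 3.4.** For an integer vector $s$ with $0\le s_a\le m_a$ for all $a$, define
$$w(s)=\prod_a\sqrt{\binom{x_a}{s_a}\binom{y_a}{s_a}}.$$
Sums over $s$ range over these vectors, and $w$ is zero elsewhere. Write $|s|=\sum_as_a$ and $Z_j=\sum_{|s|=j}w(s)$. Grouping sequences of draws by their counts gives $\rho_j=Z_j/\binom nj$. For $j<m$, put
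$$\beta_j=\frac{\rho_{j+1}}{\rho_j}=\frac{(j+1)Z_{j+1}}{(n-j)Z_j}.$$

Let $\mathbf 1_a$ be the unit vector at $a$. The weights satisfy
$$(s_a+1)\,w(s+\mathbf 1_a)=r_a(s_a)\,w(s).\tag{6}$$
Summing over $a$ and over $|s|=j$, we obtain
$$(j+1)Z_{j+1}=\sum_{|s|=j}w(s)\sum_ar_a(s_a).\tag{7}$$

We use (7) twice. First, $r_a(s_a)\ge m_a-s_a$, so
$$(j+1)Z_{j+1}\ge(m-j)Z_j,\qquad\text{that is,}\qquad\beta_j\ge\frac{m-j}{n-j}.\tag{8}$$
Second, $\sum_ar_a(s_a)=n-j-\sum_a\phi_a(s_a)$. Claim 3.5 and (6) give
$$w(s)\phi_a(s_a)\le\phi_a(0)\big(w(s)+7w(s-\mathbf 1_a)\big),$$
which also holds when $s_a=0$. Thus, for $1\le j<m$,
$$(n-j)(1-\beta_j)Z_j\le nh^2(Z_j+7Z_{j-1})\le nh^2Z_j\Big(1+\frac{7j}{m-j+1}\Big),$$
where the last step is (8) at $j-1$. Since $\rho=1-h^2$ and $m-j+1\le n$, it follows that
$$\rho-\beta_j\le h^2\Big(\frac j{n-j}+\frac{7jn}{(n-j)(m-j+1)}\Big)\le\frac{8h^2jn}{(n-j)(m-j+1)}.$$
This also holds at $j=0$, where $\beta_0=\rho$. Applying (8) once more,
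$$\ln\frac\rho{\beta_j}\le\frac{\rho-\beta_j}{\beta_j}\le8h^2jn\Big(\frac1{m-j}-\frac1{m-j+1}\Big).$$
We bound the factor $j$ by $k$ and sum over $j<k$. The sum telescopes, giving
$$\ln\frac{\rho^k}{\rho_k}\le\frac{8h^2nk^2}{D(D-k)}\le\frac{\kappa h^2k^2}{D-k}.\qquad\square$$

### 3.2 The Lower Bound

**Proof of Theorem 3.1.** Let $k=R^w_{\epsilon,\delta}(f)$. We may assume that $k<\min\{S,D\}$. An optimal sampler outputs an element of $C_{f,\epsilon}(x)$ with probability at least $1-\delta$ on $x$, and at most $\delta$ on $y$. Hence $d(W_{k,x},W_{k,y})\ge1-2\delta$. By (3), $\rho_k^2\le4\delta(1-\delta)$, or equivalently
$$Sb\le\ln(1/\rho_k).\tag{9}$$
Lemma 3.4 and $h^2\le b$ now give $S\le k+\kappa k^2/(D-k)$. In particular, $S$ is finite. Rearranging,
$$SD\le k\big(S+D+(\kappa-1)k\big)\le k\big(\max\{S,D\}+\kappa\min\{S,D\}\big).$$
This is the first inequality. It implies the second when $h^2\le1/2$.

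If $h^2>1/2$, then $b>\ln2$. By (3), $m/n\ge\rho^2/2$. So (8) gives
$$\rho_k\ge\binom mk\Big/\binom nk\ge\Big(\frac m{en}\Big)^k\ge\Big(\frac{\rho^2}{2e}\Big)^k\ge e^{-5bk},$$
and (9) yields $k\ge S/5$.

For the last assertion, take a pair attaining $h_\epsilon(f)$. Then $b\le2h^2$ and $D>n/8$. Moreover, $\ln\frac1{4\delta(1-\delta)}=\Omega(\ln\frac1\delta)$ for $\delta\le5/12$. $\square$

### 3.3 Reference Urns

A *reference urn* assigns to each symbol a weight function $\nu_a:\{0,1,\dots\}\to[0,\infty)$. When the draws so far have counts $s$, it draws $a$ with probability proportional to $\nu_a(s_a)$. If all weights vanish, it draws arbitrarily. Let $Q$ be the law of its first $k$ draws.

For a symbol of multiplicity $u$ in the true input, with $N_j$ as in (2), define
$$\Lambda(u,\nu)=\sum_{j<k}\frac{E\,\psi(u-N_j,\nu(N_j))}{n-j}.$$

**Lemma 3.6** *For every input $z$, we have $\mathrm{KL}(W_{k,z}\|Q)\le\sum_a\Lambda(z_a,\nu_a)$.*

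**Proof.** Assume that the right side is finite. Condition on $j$ draws with counts $s$, and write $u_a=z_a-s_a$, $v_a=\nu_a(s_a)$, and $V=\sum_av_a$. The relative entropy of the next draw is
$$\frac1{n-j}\sum_au_a\ln\frac{u_a}{v_a}+\ln\frac V{n-j}\ \le\ \frac1{n-j}\sum_a\psi(u_a,v_a),$$
by $\ln t\le t-1$. The chain rule completes the proof. $\square$

For an integer $c\ge1$ and $0<\theta\le1$, let
$$\nu_{c,\theta}(s)=|c-s|\quad(s\ne c),\qquad\nu_{c,\theta}(c)=\theta.$$
These weights imitate a symbol of multiplicity $c$ until it is exhausted, and they remain positive afterwards.

**Lemma 3.7** *Let $0<p=k/n\le1/8$.*

*(a) If $u\ne c$ and $pu\le c/4$, then $\Lambda(u,\nu_{c,1})\le12p(u-c)^2/c$.*

*(b) For every $u$,*
$$\Lambda(u,\nu_{c,\theta})\le O\big(p\,\psi(u,c)\big)\cdot\Big(1+\frac{\ln(1/\theta)}{\ln(1/p)}\Big)+2p\theta.$$

**Proof.** Write $\nu=\nu_{c,1}$, and note that $\sum_{j<k}1/(n-j)\le2p$.

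*Proof of part (a).* If $s<c$, then $u-s-\nu(s)=u-c$. If $c\le s\le u$, then $u>c$, and both $u-s$ and $\nu(s)$ lie in $[0,u-c]$. In either case (5) gives
$$\psi(u-s,\nu(s))\le\frac{(u-c)^2}{\max\{c-s,1\}}.$$
By (2) and Chebyshev's inequality, $\Pr(N_j>c/2)\le4/c$. Hence $E[1/\max\{c-N_j,1\}]\le6/c$, and (a) follows.

*Proof of part (b).* If $u=c$, every value of $\psi$ in the sum is $0$ or $\theta$, so the sum is at most $2p\theta$. Assume now that $u\neq c$. Given $N_j$, the count increases at the next draw with probability $(u-N_j)/(n-j)$. So for every function $F$,
$$\sum_{j<k}\frac{E[(u-N_j)F(N_j)]}{n-j}=E\sum_{s<N_k}F(s).\tag{10}$$
We have $\psi(v,\theta)\le\psi(v,1)+v\ln(1/\theta)$. Taking $F$ to be the indicator of $c$ therefore gives
$$\Lambda(u,\nu_{c,\theta})\le\Lambda(u,\nu)+\Pr(N_k>c)\ln(1/\theta).$$
It remains to show that
$$\Lambda(u,\nu)=O\big(p\,\psi(u,c)\big)\qquad\text{and}\qquad\Pr(N_k>c)=O\Big(\frac{p\,\psi(u,c)}{\ln(1/p)}\Big).\tag{11}$$

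Suppose first that $u\le2c$. By (5), $\psi(u,c)\ge(u-c)^2/(4c)\ge1/(4c)$, so part (a) gives the first bound. The second follows from $p\le1/\ln(1/p)$ and
$$\Pr(N_k>c)\le4^cp^{c+1}\le4p^2/c\le16p^2\psi(u,c).$$

Suppose next that $r=u/c>2$. Then $\psi(u,c)=u(\ln r-1+1/r)\ge\frac14u\ln r$. We claim that $\sum_{s<N}\ln(c/\nu(s))\le6N$ for every $N$. If $N\le c/2$, each term is at most $\ln2$. Otherwise, since $\nu$ takes each positive integer value at most three times, the sum is at most $3\ln(c^c/c!)\le3c\le6N$.

Now $\psi(u-s,\nu(s))\le(u-s)\ln(u/\nu(s))+u$ for $s\le u$. By (10) and the claim,
$$\Lambda(u,\nu)\le pu(\ln r+6)+2pu=O\big(p\,\psi(u,c)\big).$$
Finally, (2) and Markov's inequality give $\Pr(N_k>c)\le\min\{pr,(pr)^2\}$. If $r\ge p^{-1/2}$, then $pr\le2pr\ln r/\ln(1/p)$. Otherwise $(pr)^2\le pr\sqrt p\le pr/\ln(1/p)$. As $r>2$ and $r\ln r\le4\psi(u,c)$, this proves (11). $\square$

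### 3.4 Expected Query Complexity

A sampler may stop early on both $x$ and $y$, for instance when each has a private symbol. As in sequential analysis [KW57, Hoe60], we measure its cost on a third input that lies between them. Here that input must have integer multiplicities, and a sample from it must rarely leave the common part of $x$ and $y$.

**Lemma 3.8** *Assume that $h^2\le1/2$, and put $H=nh^2$. There is an input $z$ such that:*

*(a) $m_a\le z_a\le18m_a$ for all $a$, and $z_a=m_a$ whenever $m_a<g$;*

*(b) $\sum_a(z_a-m_a)^2/m_a\le112H$;*

*(c) $\sum_a(z_a-x_a)^2/x_a\le120H$, and likewise with $y$ in place of $x$.*

**Proof.** Let $G=\{a:m_a\ge g\}$ and $m_G=\sum_{a\in G}m_a\ge n/16$. Let $G'=\{a\in G:x_a\le2m_a\}$. We extend the common part in two steps.

First add $e_a=x_a-m_a$ copies of each $a\in G'$. Then $e_a\le m_a$, and by (4), $\sum_a e_a^2/m_a\le3\Delta\le12H$.

The number of entries still missing is $t=\sum_{a\notin G'}(x_a-m_a)$. A symbol contributing to this sum has $x_a>y_a$, and either $x_a>2y_a$ or $y_a<g$. In both cases $(x_a-y_a)/(x_a+y_a)\ge1/(3g)$. Therefore $t\le3g\Delta\le12gH$. Also $t\le nd$, so $t^2\le2nH$ by (3).

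Next add $e'_a$ copies of each $a\in G$, where the $e'_a$ are the numbers $tm_a/m_G$, rounded up or down so as to sum to $t$. Then $e'_a\le16m_a$, and
$$\sum_a\frac{(e'_a)^2}{m_a}\le\sum_ae'_a\Big(\frac t{m_G}+\frac1g\Big)=\frac{t^2}{m_G}+\frac tg\le44H.$$
The resulting input $z$ satisfies (a). It satisfies (b) because $(e+e')^2\le2e^2+2(e')^2$.

For (c), both $z_a-m_a$ and $x_a-m_a$ are nonnegative, so
$$\frac{(z_a-x_a)^2}{x_a}\le\frac{(z_a-m_a)^2}{m_a}+\frac{(x_a-m_a)^2}{x_a}.$$
The last terms sum to at most $2\Delta\le8H$. The same argument applies to $y$. $\square$

**Proof of Theorem 3.2.** For $\delta>2^{-8}$, the result follows from (1) and Theorem 3.1. Let $\delta\le2^{-8}$, and consider a sampler with error at most $\delta$ and expected cost $R$. Put $k=\lfloor4R\rfloor$ and $p=k/n$. On every input, the sampler halts within $k$ draws with probability at least $3/4$. Since it distinguishes $x$ from $y$, we have $k\ge1$.

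If $p>1/100$ or $112H(100p)^{g+1}>1/4$, then $R=\Omega\big(n/(1+H)^{1/(g+1)}\big)$ and we are done. Assume that neither holds, and run the sampler on the input $z$ of Lemma 3.8.

We use (2) and the bound $\binom ui\le(eu/i)^i$. The probability that some symbol $a$ appears more than $m_a$ times in the first $k$ draws is at most
$$\sum_{a:\,z_a>m_a}(50p)^{m_a+1}\le(100p)^{g+1}\sum_{a:\,z_a>m_a}\frac1{m_a}\le112H(100p)^{g+1}\le\frac14.$$
The first inequality uses $m_a\ge g$ and $2^{-m_a}\le1/m_a$. The second uses Lemma 3.8(b).

So, with probability at least $1/2$, the sampler halts within $k$ draws and these $k$ draws lie in the common part. Its output is unacceptable for at least one of $x$ and $y$. The conclusions of Lemma 3.8 are symmetric in $x$ and $y$, so we may assume that the following event $\mathcal E$ has probability at least $1/4$ on $z$:

- the sampler halts within $k$ draws;
- the first $k$ draws lie in the common part;
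- the output is not in $C_{f,\epsilon}(x)$.

This event is determined by the coins and the first $k$ draws. On input $x$ it has probability at most $\delta$.

Define a reference urn by $\nu_a=\nu_{x_a,1}$ if $z_a\ne x_a$, and by $\nu_a(s)=|x_a-s|$ otherwise. Symbols of the first kind have $x_a\ge1$ and $pz_a\le x_a/4$. Symbols of the second kind have $\Lambda(z_a,\nu_a)=0$. Lemmas 3.6, 3.7(a), and 3.8(c) give
$$\mathrm{KL}(W_{k,z}\|Q)\le12p\cdot120H=1440\,kh^2.$$

Consider any sequence whose counts are bounded by $x$. At step $j+1$, the symbol drawn has weight exactly $x_a-s_a$, and the total weight is at least $n-j$. Hence $Q\le W_{k,x}$ on such sequences, and $\mathcal E$ has probability at most $\delta$ under $Q$. By data processing,
$$1440\,kh^2\ \ge\ \tfrac14\ln\tfrac1\delta-\ln2\ \ge\ \tfrac18\ln\tfrac1\delta.$$
This is impossible for $\delta=0$. For $\delta>0$ it gives $R\ge k/4=\Omega(h^{-2}\ln\frac1\delta)$. $\square$

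### 3.5 Many Disjoint Inputs

**Proof of Theorem 3.3.** Let $k=\lfloor12R\rfloor$ and $p=k/n\le1/8$. Choose $X$ uniformly from $x^1,\dots,x^M$, and let $I$ be the mutual information between $X$ and its first $k$ draws. By (1), these draws suffice to identify $X$ with probability at least $7/12$. Fano's inequality gives
$$I\ge\mathrm{KL}\big(\mathrm{Bernoulli}(7/12)\,\|\,\mathrm{Bernoulli}(1/M)\big)=\Omega(\ln M).$$
In particular, $k\ge1$. On the other hand, every reference urn satisfies
$$I\le E\,\mathrm{KL}(W_{k,X}\|Q)\le\sum_aE\,\Lambda(X_a,\nu_a).$$

Put $\mu_a=EX_a$, so that $\sum_aE\,\psi(X_a,\mu_a)=nJ$. Set $\theta=1/(4n^2)$. The distributions $U_{x^i}$ have pairwise variational distance at least $1/n$, so all but at most one are at distance at least $1/(2n)$ from $\bar U$. Pinsker's inequality then gives $J\ge\theta$.

If $\mu_a<1/2$, take $\nu_a$ to be the constant $\mu_a$. For integers $u\ge1$ we have $\psi(u,\mu_a)\ge\psi(1,\frac12)>\frac16$, whereas $\psi(0,\mu_a)<\frac12$. By convexity, $\psi(u-s,\mu_a)\le3\psi(u,\mu_a)$ for all integers $0\le s\le u$. Hence $\Lambda(u,\nu_a)\le6p\,\psi(u,\mu_a)$.

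There are at most $2n$ other symbols. For each of them, let $c\ge1$ be an integer nearest to $\mu_a$, and take $\nu_a=\nu_{c,\theta}$. Over integers $u$, the function $\psi(u,\mu_a)$ is least at $\lfloor\mu_a\rfloor$ or $\lceil\mu_a\rceil$. By (5), it is therefore at least $(\mu_a-c)^2/(4c)\ge\psi(\mu_a,c)/4$. Consequently
$$E\,\psi(X_a,c)=E\,\psi(X_a,\mu_a)+\psi(\mu_a,c)\le5E\,\psi(X_a,\mu_a).$$

Applying Lemma 3.7(b) to these symbols and summing over all $a$,
$$I\le O(kJ)\Big(1+\frac{\ln(4n^2)}{\ln(n/k)}\Big)+4k\theta=O\Big(\frac{kJ\ln n}{\ln(n/k)}\Big).$$
Since $k\le12R$ and $n/R\ge100$, we have $\ln(n/k)=\Omega(\ln(n/R))$. The theorem follows. $\square$

## 4 Applications

### 4.1 Frequency Moments

Fix an integer $q\ge2$. Consider approximating $F_q(x)=\sum_ax_a^q$ to relative error $\epsilon$, and let $r=\min\{n,|A|\}$. Theorem 5.2 of [BKS01] gives an upper bound of $O_q(r^{1-1/q}\epsilon^{-2}\ln\frac1\delta)$. Its lower bound has $\epsilon^{-1/q}$ in place of $\epsilon^{-2}$, because the problem can lie outside the birthday range. We show that the upper bound is the correct one until it reaches $n$.

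**Theorem 4.1** *There is $\epsilon_q>0$ such that, for $r\ge3$, $n\ge3^q$, $0<\epsilon\le\epsilon_q$, and $\delta\le1/3$,*
$$R^w_{\epsilon,\delta}(F_q)=\Omega_q\Big(\min\Big\{n,\ \frac{r^{1-1/q}}{\epsilon^2}\ln\frac1\delta\Big\}\Big).$$

**Proof.** Let $u=\lfloor n/(3r^{1-1/q})\rfloor\ge1$. In $x$, give two symbols the multiplicities $2u$ and $u$, and spread the remaining entries as evenly as possible over $r-2$ other symbols. Each of the latter occurs at most $4n/r$ times. Hence $F_q(x)\le Ku^q$, where $K=2^q+1+24^q$.

Set $\epsilon_q=1/(2K)$ and $v=\lceil2K\epsilon u\rceil\le u$. Obtain $y$ by changing the first two multiplicities to $2u+v$ and $u-v$. By convexity,
$$F_q(y)-F_q(x)\ge qv(2^{q-1}-1)u^{q-1}\ge4\epsilon F_q(x),$$
so $x$ and $y$ are $\epsilon$-disjoint. We have $h^2\le d=v/n\le1/3$, and (4) gives
$$h^2\le\frac{v^2}{un}=O_q\Big(\frac{\epsilon^2}{r^{1-1/q}}+\frac1n\Big).$$
Now apply Theorem 3.1. $\square$

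### 4.2 Functions on Small Domains

An approximation has the *sunflower property* if every family of pairwise intersecting sets $C_{f,\epsilon}(x)$ has a common element. For such functions on a fixed alphabet, the bounds of [BKS01] can be quadratically apart. We obtain a characterization.

**Theorem 4.2** *Let $f$ be $\epsilon$-symmetric with the sunflower property and $h^2_\epsilon(f)\le1/2$. Let $0<\delta\le1/3$, and suppose that $|A|\le\min\{K\ln\frac1\delta,\ n/\ln n\}$. Then both $R^w_{\epsilon,\delta}(f)$ and $R^e_{\epsilon,\delta}(f)$ are*
$$\Theta_K\Big(\min\Big\{n,\ \frac1{h^2_\epsilon(f)}\ln\frac1\delta\Big\}\Big).$$

**Proof.** The lower bound is Theorem 3.2. For the upper bound, we run Trevisan's argument [BKS01, Theorem 6.2] in the Hellinger metric.

Let $\hat U$ be the empirical distribution of $k$ independent queries. Agrawal [Agr20] proved that, for $\alpha>(|A|-1)/k$,
$$\Pr\big(\mathrm{KL}(\hat U\|U_x)\ge\alpha\big)\le e^{-k\alpha}\Big(\frac{ek\alpha}{|A|-1}\Big)^{|A|-1}.$$
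As $2h^2\le\mathrm{KL}$, some $k=O\big((|A|+\ln\frac1\delta)/h^2_\epsilon(f)\big)$ ensures that $h(\hat U,U_x)<h_\epsilon(f)/2$ with probability at least $1-\delta$.

By the triangle inequality, no two inputs at distance less than $h_\epsilon(f)/2$ from $\hat U$ are $\epsilon$-disjoint. By the sunflower property they share an acceptable answer, which we output. If $k>n$, we read the whole input instead. $\square$

## 5 Tightness of the Bounds

For distinct multisets $x,y$, let $f_{x,y}$ require the answer $0$ on $x$ and $1$ on $y$, and allow both answers elsewhere. Theorem 3.1 is tight for every such pair.

**Proposition 5.1** *If $h<1$, then $R^w_{\epsilon,\delta}(f_{x,y})\le\min\{D,\lceil b^{-1}\ln\frac1\delta\rceil\}$. Hence $R^w_{\epsilon,\delta}(f_{x,y})=\Theta(\min\{\lceil S\rceil,D\})$ for $\delta\le1/3$. Moreover, the leading constants of both $S$ and $D$ in the first inequality of Theorem 3.1 are optimal.*

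**Proof.** A multiset of $D=m+1$ entries cannot be contained in both inputs, so $D$ queries suffice. On $k$ independent queries, the two error probabilities of the likelihood ratio test sum to at most $\rho^k$. This proves the upper bound, and also the optimality of $D$.

For $S$, let $x$ consist of zeros, and let $y$ have $t$ ones and $n-t$ zeros. Searching for a one with $k$ independent queries fails with probability $(1-t/n)^k=e^{-2bk}$. So $\lceil\frac1{2b}\ln\frac1\delta\rceil$ queries suffice. This is $(1+o(1))S$ as $\delta\to0$ and $S\to\infty$. $\square$

Theorem 3.2 is tight for every median multiplicity.

**Proposition 5.2** *Let $n=g\sigma+t$, for positive integers $g,\sigma,t$ with $t\le n/2$. There is a pair with $h^2=t/n$ and median multiplicity $g$ such that, for all $\delta\le1/3$,*
$$R^e_{\epsilon,\delta}(f_{x,y})=O\Big(\min\Big\{\frac1{h^2}\ln\frac1\delta,\ \frac n{t^{1/(g+1)}}\Big\}\Big).$$

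**Proof.** Let the common part consist of $g$ copies of each of $\sigma$ symbols. Complete each of $x$ and $y$ with $t$ copies of its own private symbol. The first bound follows from Proposition 5.1.

For the second, draw until the sample is no longer contained in the common part. Answer $0$ if it is contained in $x$, and $1$ otherwise. This sampler never errs.

Every input $z$ satisfies $\sum_a\max\{z_a-m_a,0\}\ge t$. A common symbol with excess $\ell$ supplies $\lfloor(g+\ell)/(g+1)\rfloor\ge\ell/(g+1)$ disjoint sets of $g+1$ equal entries. Each occurrence of any other symbol supplies a singleton. So $z$ has at least $t/(g+1)$ disjoint sets of size at most $g+1$, and drawing any one of them in full stops the sampler.

Order the entries by independent uniform times in $[0,1]$. The sampler is still running at time $v$ with probability at most $\exp(-tv^{g+1}/(g+1))$. Integrating, its expected stopping time is at most $((g+1)/t)^{1/(g+1)}\le2t^{-1/(g+1)}$. The $j$-th smallest time has mean $j/(n+1)$ and is independent of the ordering. Hence the expected number of draws is at most $2(n+1)t^{-1/(g+1)}$. $\square$

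For example, take $g=1$, $t=\lceil\ln n\rceil$, and $\delta=1/n$. The worst-case complexity is $\Theta(n)$, but the expected complexity is $\Theta(n/\sqrt{\ln n})$.

Finally, the logarithmic ratio in Theorem 3.3 is necessary.

**Proposition 5.3** *For every integer $r$ with $1100\le r\le n/2$, there are a function and $M=n-r$ pairwise $\epsilon$-disjoint inputs for which $R=R^e_{\epsilon,1/3}(f)$ satisfies*
$$R=\Theta(n/r)=\Theta\Big(\frac{\ln M}J\cdot\frac{\ln(n/R)}{\ln n}\Big).$$

**Proof.** Let $x^i$ contain each symbol of $[M]$ once, together with $r$ extra copies of $i$. Require the answer $i$ on $x^i$, and allow any answer on other inputs.

By (2) and Chebyshev's inequality, $\lceil10n/r\rceil$ draws from $x^i$ contain $i$ at least twice with probability above $2/3$. No other symbol can repeat. Thus $R\le11n/r\le n/100$, and $\ln(n/R)\ge\frac12\ln r$.

Since $\bar U$ is uniform on $[M]$, we have $J\le\frac{r+1}n\ln(r+1)$. The rightmost expression in the statement is therefore $\Omega(n/r)$. By Theorem 3.3 it is also $O(R)$, which completes the proof. $\square$

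## 6 Related Work

The model, the reduction to samplers, and the use of Hellinger distance for query lower bounds come from [BKS01]. Bar-Yossef [Bar03] introduced the Jensen–Shannon method, along with a relative entropy method for expected query complexity. The latter is stated in terms of a divergence that can be infinite even when $h$ is tiny. What is new in Theorem 3.3 is its range and the matching loss factor.

One can pass the birthday barrier on small alphabets by comparing sampling with and without replacement. Diaconis and Freedman [DF80] bound the variational distance between the two by $O(|A|k/n)$. Stam [Sta78] bounds their relative entropy by $O(|A|k^2/n^2)$ for $k\le n/2$; see [JGK24] for refinements. At constant error, these comparisons reach about $n/\sqrt{|A|}$ queries, which is again $\sqrt n$ when $|A|=n$.

Podder, Yao, and Ye [PYY23, Theorem 1.5] treat two Hamming weights on the Boolean alphabet. Their bound on the advantage of $k$ queries has the form $O(h\sqrt k+k/n)$. It implies the Boolean, constant-error case of Theorem 3.1, up to a constant factor. Huang and Ye [HY26] use a Hellinger-type parameter for permutation-invariant communication problems, with constants that depend on the alphabet. We know of no earlier alphabet-independent inequality like Lemma 3.4.

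Measuring a sequential test at an intermediate distribution goes back to Kiefer and Weiss [KW57] and Hoeffding [Hoe60]. Fauß and Poor [FP20] study a version in which the cost is bounded under all distributions. Section 3.4 borrows this idea. The second term of Theorem 3.2 is specific to finite populations.

The pair in Theorem 4.1 adapts the perturbation of a heavy symbol that Acharya, Orlitsky, Suresh, and Tyagi [AOST17] used for independent samples.

## 7 Discussion and Open Problems

Theorem 3.1 is sharp to first order in the regimes $S=o(D)$ and $D=o(S)$. We do not know the best constant when $S$ and $D$ are comparable, and we have not optimized the constants in Theorems 3.2 and 3.3.

Theorem 3.2 is optimal in terms of $n$, $h$, $g$, and $\delta$. We have not shown that it is tight for each individual pair. A formula for $R^e_{\epsilon,\delta}(f_{x,y})$ may need the full list of common multiplicities.

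Over large alphabets, a function can be much harder than any of its pairs, as estimating the number of distinct elements shows. Lower bounds for such functions compare mixtures of inputs. It remains open whether Lemma 3.4 has a useful counterpart for mixtures.
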